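\documentclass[a4paper,12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NP}{\mathtt{NP}}
\newcommand{\PPAD}{\mathtt{PPAD}}
\newcommand{\Brouwer}{\textsc{2D-Brouwer}}
\newcommand{\PMSAT}{\textsc{Planar Monotone 3-SAT}}
\newcommand{\Nash}{\textsc{Nash}}
\newcommand{\UNash}{\textsc{Uniform Nash}}

\title{Hardness of Computing Nash Equilibria on\\ Nearly Acyclic Win-Lose Bimatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bimatrix games with non-negative payoffs whose digraph of positive payoffs is nearly acyclic. Ishizuka and Kamiyama (2022) proved that the existence of a uniform Nash equilibrium is $\NP$-complete to decide on planar games. Their games are not win-lose, and they become acyclic when one vertex is deleted. We determine how many deletions must be allowed for hardness to hold without the uniformity requirement, or with win-lose payoffs.

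Finding an arbitrary Nash equilibrium is $\PPAD$-complete on win-lose games that become acyclic when three arcs are deleted, and it remains hard with inverse-polynomial error. The number three is optimal: if deleting two vertices suffices, we find an exact equilibrium in polynomial time for all non-negative rational payoffs. Deciding the existence of a uniform equilibrium is $\NP$-complete on win-lose games that can be drawn with one crossing and become acyclic when two arcs are deleted. If either of these two numbers is lowered, a uniform equilibrium always exists.
\end{abstract}

\section{Introduction}

Game Theory and Theoretical Computer Science share the question of which restrictions on a game make its equilibria easy to compute. For two players and unrestricted payoffs, finding a Nash equilibrium belongs to $\PPAD$ \cite{Pap94}. Chen et al.\ \cite{CDT09}, building on Daskalakis et al.\ \cite{DGP09}, have proven that it is $\PPAD$-complete. The problem stays hard on win-lose games, in which every payoff is $0$ or $1$ \cite{AKV05}, even with inverse-polynomial error \cite{CTV07}.

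Several studies have therefore looked for the point at which hardness begins. Win-lose games with at most two ones in each row and column of each matrix are tractable \cite{CLR06}, and Batziou et al.\ \cite{BFGS26} have recently shown that three ones give $\PPAD$-hardness. Games whose two matrices sum to a matrix of rank one are tractable \cite{AGMS11}, while Mehta \cite{Meh14} has shown hardness at rank three.

Another line of work views a game as a bipartite digraph with one arc for each positive payoff. Addario-Berry et al.\ \cite{AOV07} have shown that every win-lose game with a planar digraph has a uniform Nash equilibrium, in which each player randomizes equally over a set of strategies. They also find one in polynomial time. Datta and Krishnamurthy \cite{DK10} have extended this to $K_{3,3}$-minor-free games and some other classes. On general win-lose games, the existence of a uniform equilibrium is $\NP$-complete to decide \cite{BIL08}. Ishizuka and Kamiyama \cite{IK22} have proven the same for planar $\langle 1,2\rangle$-games, in which one player has a single non-zero payoff value and the other has two.

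The games in \cite{IK22} have a further property, on which the proof there relies: one vertex meets every directed cycle. Acyclicity has a simple meaning. The digraph of a game is acyclic exactly when all the strategies can be ranked so that only the player who chooses the higher-ranked strategy can be paid, as in an auction. The \emph{feedback vertex number} is the least number of strategies that must be exempted from this rule. The \emph{feedback arc number} is the least number of payoff entries that must be exempted.

\subsection{Our Results}

The theorem of \cite{IK22} concerns games of feedback vertex number one, but it needs both the uniformity requirement and a second payoff value. This raises two questions:
\begin{enumerate}[label=(\arabic*)]
\item How large must the feedback number be before it is hard to find any Nash equilibrium, uniform or not?
\item How far must we move from planar games of feedback vertex number one before uniform equilibria are hard with win-lose payoffs?
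\end{enumerate}

We answer both exactly; see Table~\ref{TableResults}. Our main result is that the answer to (1) is three. Finding a Nash equilibrium is $\PPAD$-complete on win-lose games of feedback arc number at most three (Theorem~\ref{TheoremPPAD}). It takes polynomial time on all games with non-negative rational payoffs and feedback vertex number at most two (Theorem~\ref{TheoremAlgorithm}). We are not aware of an earlier hardness result for this search problem at any constant feedback number, even with arbitrary non-negative payoffs. The hardness also holds with inverse-polynomial additive error. In this respect nearly acyclic games differ from games of constant rank, which have a fully polynomial approximation scheme \cite{KT10}.

The answer to (2) is one step in each parameter. Deciding whether a win-lose game has a uniform equilibrium is $\NP$-complete with one crossing and feedback arc number at most two (Theorem~\ref{TheoremUniform}). The crossing is needed by \cite{AOV07}, and the second feedback arc is needed by Proposition~\ref{PropositionOne}.

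\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & $k=1$ & $k=2$ & $k\ge 3$\\
\midrule
Uniform equilibrium, $\langle 1,2\rangle$-games & \multicolumn{3}{l}{$\NP$-complete for every $k\ge1$ \cite{IK22}}\\
Uniform equilibrium, win-lose games & always exists & $\NP$-complete & $\NP$-complete\\
Any equilibrium, win-lose or general & polynomial & polynomial & $\PPAD$-complete\\
\bottomrule
\end{tabular}
\caption{Games with non-negative rational payoffs and feedback vertex number at most $k$. The last two rows are proved in this paper.}
\label{TableResults}
\end{table}

\paragraph{Technical Overview}
Up to scaling, the probabilities of $k$ feedback vertices have $k-1$ degrees of freedom. For $k=2$ this leads to a bisection, as it does for rank-one games \cite{AGMS11}. For $k=3$ we reduce from the two-dimensional fixed point problem of Chen and Deng \cite{CD09}, which is also the starting point of \cite{Meh14}.

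The reduction faces two obstacles. First, two imprecise numbers must address an exponentially large grid. We expand each of them into a Gray code word with at most one undetermined bit. Our gates are variants of the \textsc{Pure-Circuit} gates of Deligkas et al.\ \cite{DFHM22}, and voting among several samples follows \cite{DGP09,DFHM22}. Gray codes are used to confine an undetermined bit in the theory of metastability-containing circuits \cite{FFL18}.

Second, the gates need a fractional unit. The usual win-lose simulation of a coefficient \cite{AKV05,BFGS26} uses an auxiliary game with directed cycles of its own, and we have no feedback arc to spare. We let one probability serve both as the unit and as a coordinate. Two guard vertices confine it to roughly the interval $[1/9,1/7]$.

For uniform equilibria we follow \cite{BIL08,IK22} in forcing a common out-weight on the support. We do so with an orientation of $K_{3,3}$, the graph used in \cite{AOV07} to show the limit of the planar method. The rest of that construction is planar and acyclic.

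\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. For a vector $x$ and a set $L$ of indices, $x(L)$ stands for $\sum_{v\in L}x(v)$. The support of $x$ is the set of indices at which it is positive.

\subsection{Bimatrix Games}

A game consists of finite non-empty sets $R$ of rows and $C$ of columns, and payoff matrices $M_R,M_C\in\mathbb{Q}_{\ge0}^{R\times C}$. \emph{Payoffs are non-negative throughout the paper.} A profile is a pair $(x_R,x_C)$ of probability distributions on $R$ and $C$. It is a \emph{Nash equilibrium} if every pure strategy in either support is a best response to the opponent's distribution. It is \emph{uniform} if both distributions are constant on their supports.

A profile is an \emph{$\varepsilon$-well-supported equilibrium} if every pure strategy in either support earns at least the best-response payoff minus $\varepsilon$. It is a \emph{relative $\varepsilon$-well-supported equilibrium} if every such strategy earns at least $1-\varepsilon$ times the best-response payoff. It is an \emph{$\varepsilon$-Nash equilibrium} if neither player can gain more than $\varepsilon$ by deviating. For payoffs in $[0,1]$, an $(\varepsilon^2/8)$-Nash equilibrium can be converted into an $\varepsilon$-well-supported one in polynomial time \cite{CDT09}.

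\subsection{Digraphs Induced by Bimatrix Games}

As in \cite{AOV07,IK22}, the digraph $G=(V,E,w)$ of a game has vertex set $V=R\sqcup C$. A positive entry $M_R(r,c)$ gives an arc $(r,c)$ of that weight, and a positive entry $M_C(r,c)$ gives an arc $(c,r)$ of that weight. Win-lose games correspond to unweighted bipartite digraphs, whose arcs we regard as having weight one.

The \emph{feedback vertex number} (resp.\ \emph{feedback arc number}) of the game is the least number of vertices (resp.\ arcs) whose deletion makes $G$ acyclic. The former never exceeds the latter. We state hardness for the arc number and tractability for the vertex number, so each result holds for both.

\paragraph{Loads and Solutions}
Let $(V,E,w)$ be any edge-weighted digraph, not necessarily bipartite. For $x\in\mathbb{R}_{\ge0}^V$, the \emph{load} of a vertex $v$ is
\[
\lambda_x(v)=\sum_{(v,u)\in E}w(v,u)\,x(u).
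\]
For $0\le\eta<1$, a non-zero vector $x\ge0$ is an \emph{$\eta$-solution} if every load is at most $1$ and every vertex in the support of $x$ has load at least $1-\eta$.

\begin{lemma}\label{LemmaSolution}
Let $x$ be a $0$-solution of the digraph of a game. Normalizing $x$ separately on $R$ and on $C$ gives a Nash equilibrium.
\end{lemma}
\begin{proof}
A vertex in the support has an out-neighbor in the support, so $x(R)$ and $x(C)$ are both positive. A row $r$ earns $\lambda_x(r)/x(C)$, and this is maximal for every row in the support. The same holds for columns.
\end{proof}

\paragraph{Imitation Games}
We use the following standard construction; see \cite{CS05}. Let $D$ be an unweighted digraph with $N$ vertices. Its \emph{imitation game} is the $N\times N$ win-lose game with a row $r_v$ and a column $c_v$ for each vertex $v$. It has an arc $(c_v,r_v)$ for each $v$, and an arc $(r_v,c_u)$ for each arc $(v,u)$ of $D$.

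\begin{lemma}\label{LemmaImitation}
Suppose that every vertex of $D$ has an in-neighbor, and let $0\le\eta<1$.
\begin{enumerate}[label=(\alph*)]
\item If deleting $k$ vertices makes $D$ acyclic, then the imitation game has feedback arc number at most $k$.
\item From an $(\eta/N)$-well-supported equilibrium or a relative $\eta$-well-supported equilibrium of this game, we can compute an $\eta$-solution of $D$ in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), delete the arcs $(c_v,r_v)$ of the $k$ vertices. For (b), let $(x_R,x_C)$ be the profile and let $\mu$ be the best-response payoff of the row player. Both best-response payoffs are at least $1/N$, since each player has a strategy of probability at least $1/N$ and this strategy has an in-neighbor. Hence the additive condition implies the relative one. If $x_C(c_v)>0$, then the payoff $x_R(r_v)$ of $c_v$ is positive, and so $r_v$ earns at least $(1-\eta)\mu$. Thus $x(v)=x_C(c_v)/\mu$ is an $\eta$-solution.
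\end{proof}

\subsection{The List of Computational Problems}

\begin{definition} \Nash{} and \UNash.

\noindent\textbf{Input:} a bimatrix game.

\noindent\textbf{Task:} for \Nash, find a Nash equilibrium; for \UNash, decide whether a uniform Nash equilibrium exists.
\end{definition}

\begin{definition} \Brouwer.

\noindent\textbf{Input:} a Boolean circuit computing a coloring $\chi:\{0,\dots,2^n-1\}^2\to\{1,2,3\}$, $n\ge1$, such that $\chi(i,0)=3$ for all $i$, $\chi(0,j)=1$ for all $j>0$, and $\chi=2$ on the rest of the boundary.

\noindent\textbf{Task:} find a unit square whose corners receive all three colors.
\end{definition}

\begin{definition} \PMSAT.

\noindent\textbf{Input:} a CNF formula in which each clause has at most three literals, all positive or all negative, together with a crossing-free drawing of the following kind. Variables are disjoint segments of the horizontal axis. Positive clauses are horizontal segments above the axis, and negative clauses are horizontal segments below it. Each clause is joined to its variables by vertical segments.

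\noindent\textbf{Task:} decide whether the formula is satisfiable.
\end{definition}

The problem \Nash{} belongs to $\PPAD$ \cite{Pap94}, \Brouwer{} is $\PPAD$-complete \cite{CD09}, and \PMSAT{} is $\NP$-complete \cite{BK12}.

\section{On the Complexity of Nearly Acyclic Bimatrix Games}

The main theorem is the following.

\begin{theorem}\label{TheoremPPAD}
\Nash{} is $\PPAD$-complete on win-lose games of feedback arc number at most three. On $N\times N$ games of this kind, it is already $\PPAD$-hard to find a $(10^{-4}/N)$-well-supported equilibrium, or a relative $10^{-4}$-well-supported equilibrium.
\end{theorem}

By the conversion of \cite{CDT09}, finding a $(10^{-9}/N^2)$-Nash equilibrium of such a game is $\PPAD$-hard as well. In view of Lemma~\ref{LemmaImitation}, Theorem~\ref{TheoremPPAD} follows from the next lemma.

\begin{lemma}\label{LemmaMain}
Given an instance $\chi$ of \Brouwer, we can construct in polynomial time an unweighted digraph $D_\chi$ with the following properties. Every vertex has an in-neighbor. Deleting three vertices makes $D_\chi$ acyclic. From any rational $10^{-4}$-solution of $D_\chi$, a unit square with all three colors can be computed in polynomial time.
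\end{lemma}

We prove Lemma~\ref{LemmaMain} in Section~\ref{SectionPPAD} in two steps. The first step turns $\chi$ into an acyclic three-valued circuit with only two inputs and two outputs. The second step simulates this circuit by a digraph, and connects the outputs to the inputs through three vertices.

The next theorem, proved in Section~\ref{SectionAlgorithm}, shows that the number three cannot be lowered unless every problem in $\PPAD$ is solvable in polynomial time.

\begin{theorem}\label{TheoremAlgorithm}
\Nash{} is solvable in polynomial time on games with non-negative rational payoffs and feedback vertex number at most two.
\end{theorem}

In particular, some equilibrium is easy to find in the games of \cite{IK22}. The same is true of the games in our last theorem, which we prove in Section~\ref{SectionUniform}.

\begin{theorem}\label{TheoremUniform}
\UNash{} is $\NP$-complete on win-lose games of feedback arc number at most two whose digraph can be drawn in the plane with at most one crossing.
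\end{theorem}

Without the crossing, the answer is always yes \cite{AOV07}. We close this section by showing that the feedback number cannot be lowered either, however many crossings are allowed.

\begin{proposition}\label{PropositionOne}
Every win-lose game of feedback vertex number at most one has a uniform Nash equilibrium, and one can be found in polynomial time.
\end{proposition}
\begin{proof}
Suppose that a vertex $v$ has no in-neighbor, so that the opponent is indifferent against $v$. If $v$ has an out-neighbor $u$, then $v$ and $u$ form a pure equilibrium. If $v$ is the only strategy of its player, then every pure profile is an equilibrium. In the remaining case $v$ always earns zero, and we delete it; equilibria of the smaller game are equilibria of the original one.

We may therefore assume that every vertex has an in-neighbor. Let $t$ be a vertex that meets every directed cycle. Order the vertices linearly so that $t$ is the largest and every arc whose head is not $t$ goes from a larger vertex to a smaller one. Put $u_0=t$, and let $u_{k+1}$ be the largest in-neighbor of $u_k$. Then $u_1<u_2<\dots<u_m=t$ for some $m$, so $S=\{u_0,\dots,u_{m-1}\}$ spans a directed cycle.

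If a vertex $v$ had arcs to both $u_j$ and $u_k$ with $0\le j<k<m$, we would have $v\le u_{j+1}\le u_k<v$. Hence every vertex has at most one out-neighbor in $S$. The indicator vector of $S$ is thus a $0$-solution, and Lemma~\ref{LemmaSolution} applies.
\end{proof}

\section{Proof of Lemma \ref{LemmaMain}}\label{SectionPPAD}

\subsection{Reduction from \Brouwer{} to a Circuit with Two Inputs}

A \emph{ternary circuit} is an acyclic circuit built from the two kinds of gates below. A wire may be read by any number of gates. A \emph{run} assigns a value in $\{0,1,\bot\}$ to every wire, including the input wires, subject to the following rules. We call $0$ and $1$ \emph{pure}.
\begin{itemize}
\item A \textsc{Nor} gate has inputs $U,U'$, possibly the same wire, and one output. The output is $1$ if $U=U'=0$, and it is $0$ if $U=1$ or $U'=1$. Otherwise it is unconstrained.
\item A \textsc{Split} gate has an input $U$ and outputs $U^+,U^-$. If $U$ is pure, then $U^+=U^-=U$. In every case, $U^+=1$ or $U^-=0$.
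\end{itemize}
The second gate is an ordered form of the \textsc{Purify} gate of \cite{DFHM22}. From \textsc{Nor} gates we obtain negation, conjunction and disjunction in the usual way. A conjunction is $0$ as soon as one input is $0$, and a disjunction is $1$ as soon as one input is $1$. Any Boolean circuit built in this way is evaluated correctly on pure inputs.

For $k\ge2$, the \emph{$k$-fold fan-out} of a wire $U$ is the following list of wires $U_1,\dots,U_k$. Put $W_0=U$. For $j\in[k-1]$, apply a \textsc{Split} gate to $W_{j-1}$, and put $U_j=W_{j-1}^+$ and $W_j=W_{j-1}^-$. Finally, put $U_k=W_{k-1}$.

\begin{lemma}\label{LemmaFanout}
In every run, if $U$ is pure, then $U_1=\dots=U_k=U$. If $U_j=\bot$, then $U_i=1$ for all $i<j$ and $U_i=0$ for all $i>j$.
\end{lemma}
\begin{proof}
A pure value is copied to all later wires of the fan-out, which proves the first claim. For the same reason, $U_j=\bot$ implies $W_0=\dots=W_{j-1}=\bot$. For $i<j$ we have $W_i\ne0$, and hence $U_i=1$. If $j<k$, then $U_j\ne1$ gives $W_j=0$, and this value is copied to all later wires.
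\end{proof}

We encode $0,\dots,2^n-1$ by the reflected Gray code. The code of length $0$ consists of the empty word. The code of length $n$ lists the code of length $n-1$ with the prefix $0$, and then lists it in reverse with the prefix $1$. It can be decoded in polynomial time. Its first word is $0^n$ and its last word is $10^{n-1}$.

We need one more property. Let $\alpha$ be a word of length $i-1$, and let $\beta=10^{n-i-1}$, where $\beta$ is empty if $i=n$. Then $\alpha0\beta$ and $\alpha1\beta$ are consecutive in the code, in one order or the other. For $i=1$ they are the two middle words, and for $i>1$ the claim follows by induction within one half of the list.

The \emph{decoder} of a wire $Z$ produces a word $B_1\cdots B_n$ as follows. Put $Z_1=Z$. For each $i\in[n]$, let $B_i',B_i,B_i''$ be the $3$-fold fan-out of $Z_i$, and put $Z_{i+1}=B_i'\wedge\neg B_i''$. A \emph{completion} of a word replaces each $\bot$ by a pure value.

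\begin{lemma}\label{LemmaDecoder}
In every run, $B_1\cdots B_n$ contains at most one $\bot$, and its completions encode one integer or two consecutive integers. It encodes $0$ if $Z=0$, and $2^n-1$ if $Z=1$.
\end{lemma}
\begin{proof}
If $Z_i$ is pure, then $B_i=Z_i$ and $Z_{i+1}=0$, so all later bits are $0$. Taking $i=1$ proves the last sentence. Now let $B_i$ be the first bit equal to $\bot$. Lemma~\ref{LemmaFanout} gives $B_i'=1$ and $B_i''=0$, so $Z_{i+1}=1$. The word is therefore $\alpha\bot\beta$, with $\alpha$ and $\beta$ as above.
\end{proof}

We now construct a ternary circuit $K_\chi$ with input wires $X,Y$ and output wires $P_1,P_3$.
\begin{enumerate}
\item Apply a decoder to $X$ and another to $Y$. The two words represent the first and the second coordinate, respectively.
\item Take the $7$-fold fan-out of each of the $2n$ bits. For $j\in[7]$, the $j$-th wires of these fan-outs form the $j$-th \emph{sample}.
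\item For each sample and each $c\in\{1,3\}$, attach a Boolean circuit that tests whether the encoded point has color $c$.
\item Let $P_c$ be the disjunction, over all sets of three samples, of the conjunction of their three tests for color $c$.
\end{enumerate}
The circuit has polynomial size. Given a run, let $Q$ be the set of grid points encoded by completions of the two decoder words. By Lemma~\ref{LemmaDecoder}, $Q$ is contained in the set of corners of a unit square.

\begin{lemma}\label{LemmaCircuit}
Every run of $K_\chi$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $Y=0$, then $P_3=1$. If $Y=1$, then $P_3=0$.
\item Suppose that $P_3\ne1$. If $X=0$, then $P_1=1$. If $X=1$, then $P_1=0$.
\item If $P_1=P_3=\bot$, then all three colors occur on $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a sample \emph{good} if all its bits are pure. At most two decoder bits equal $\bot$, and by Lemma~\ref{LemmaFanout} each of them spoils at most one sample. So at least five samples are good, and each good sample encodes a point of $Q$. If three good samples have color $c$, then $P_c=1$. If no good sample has color $c$, then $P_c=0$, because every set of three samples contains a good one.

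(a) If $Y=0$, every point of $Q$ has color $3$. If $Y=1$, no point of $Q$ has color $3$.

(b) At most two good samples have color $3$. If $X=0$, color $2$ does not occur on $Q$, so at least three good samples have color $1$. If $X=1$, color $1$ does not occur on $Q$.

(c) Each of the colors $1$ and $3$ occurs on one or two good samples. At least one good sample remains, and it has color $2$.
\end{proof}

\subsection{Embedding the Circuit into a Digraph}

Number the wires of $K_\chi$ as $1,\dots,m$ so that the outputs of each gate come after its inputs. Table~\ref{TableDigraph} lists the vertices of $D_\chi$ and their out-neighbors. There, $a_0$ is another name for $t_3$, and
\[
A_k=\{a_8,\dots,a_{7+k}\}\qquad(k\in[6]).
\]
Each wire $j$ has vertices $z_j,\bar z_j,s_j$ and two sets $L_j,\bar L_j$, which are given in Table~\ref{TableWires}. If wire $j$ is named $U$, we also write $z_U,\bar z_U$ for $z_j,\bar z_j$.

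\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Part & Vertex & Out-neighbors\\
\midrule
Copy chain & $b_0$ & $\{t_1,t_2,t_3\}$\\
 & $a_i$ \ ($i\in[13]$) & $\{b_{i-1},a_{i-1}\}$\\
 & $b_i$ \ ($i\in[13]$) & $\{b_{i-1},a_i\}$\\
\midrule
Inputs and guards & $e_1$ & $\{a_1,\dots,a_7\}$\\
 & $p_k$ \ ($k\in[2]$) & $\{b_{13},t_k\}$\\
 & $h$ & $\{p_1,p_2,t_1,t_2\}$\\
 & $q$ & $\{h\}\cup A_3$\\
 & $e_3$ & $\{h,q\}$\\
 & $f$ & $\{q\}\cup A_6$\\
 & $s_0$ & $\{f\}\cup A_3$\\
\midrule
Wire $j\in[m]$ & $z_j$ & $\{s_{j-1}\}\cup L_j$\\
 & $\bar z_j$ & $\{s_{j-1}\}\cup\bar L_j$\\
 & $s_j$ & $\{z_j,\bar z_j,f\}$\\
\midrule
Outputs & $o_1$ & $\{s_m,\bar z_{P_3},z_{P_1}\}$\\
 & $o_2$ & $\{s_m,\bar z_{P_3},\bar z_{P_1}\}$\\
 & $o_3$ & $\{s_m,z_{P_3},a_8\}$\\
\midrule
Feedback & $t_1$ & $\{o_1,e_1\}$\\
 & $t_2$ & $\{o_2\}$\\
 & $t_3$ & $\{o_3,e_3\}$\\
\bottomrule
\end{tabular}
\caption{The construction of $D_\chi$.}
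\label{TableDigraph}
\end{table}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Wire $j$ & $L_j$ & $\bar L_j$\\
\midrule
the input $X$ & $\{p_1\}$ & $\{p_2\}$\\
the input $Y$ & $A_2$ & $\{q\}$\\
the output of $\textsc{Nor}(U,U')$ & $A_1$ & $\{z_U,z_{U'}\}$\\
the output $U^+$ of $\textsc{Split}(U)$ & $\{z_U\}$ & $A_1$\\
the output $U^-$ of $\textsc{Split}(U)$ & $\{z_U\}$ & $A_2$\\
\bottomrule
\end{tabular}
\caption{The two sets compared at each wire.}
\label{TableWires}
\end{table}

Every vertex has an in-neighbor. Order the vertices as in Table~\ref{TableDigraph}, with the chain ordered as $b_0,a_1,b_1,\dots,a_{13},b_{13}$ and the wires taken one after another. Then every arc ends at an earlier vertex or at one of $t_1,t_2,t_3$. Hence deleting these three vertices makes $D_\chi$ acyclic.

The intended behavior is as follows. The vertices $a_i$ hold copies of the value $\tau$ of $t_3$. The guard $e_1$ becomes active at $\tau\approx1/7$, and the guard $e_3$ at $\tau\approx1/9$. Between these values, each pair $z_j,\bar z_j$ has total value about $3\tau$, and this amount goes to the side whose set in Table~\ref{TableWires} is heavier.

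\subsection{Correctness of the Embedding}

Put $\eta=10^{-4}$ and $\delta=13\eta$. Fix an $\eta$-solution $x$ of $D_\chi$, and write $\lambda=\lambda_x$ and $\tau=x(t_3)$. Call a vertex $v$ \emph{positive} if $x(v)>0$, and \emph{tight} if $\lambda(v)\ge1-\eta$. Every positive vertex is tight. Since all loads are at most one,
\begin{equation}\label{EquationTight}
\text{if $v$ is tight, then }\lambda(v')\le\lambda(v)+\eta\text{ for every vertex }v'.
\end{equation}

\begin{lemma}\label{LemmaChain}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item $x(a_i)\le\tau+i\eta$ for all $i\in[13]$.
\item If a vertex of the sequence $b_0,a_1,b_1,\dots,a_{13},b_{13}$ is tight, then so are all earlier ones. If $b_k$ is tight, then $x(a_i)\ge\tau-i\eta$ for all $i\in[k]$.
\item If $b_7$ is tight, then $\tau\le0.1433$. If $e_1$ is tight, then $\tau\ge0.142$.
\end{enumerate}
\end{lemma}
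\begin{proof}
Note that $\lambda(b_i)-\lambda(a_i)=x(a_i)-x(a_{i-1})$.

(a) If $a_i$ is positive, then \eqref{EquationTight} gives $x(a_i)\le x(a_{i-1})+\eta$. This inequality is trivial otherwise.

(b) Put $a_0$ at the front of the sequence. Let $v'',v',v$ be three consecutive terms, with $v$ tight. The out-neighbors of $v$ are exactly $v'$ and $v''$, and $v''$ is an out-neighbor of $v'$. So either $v'$ is positive, or $\lambda(v')\ge x(v'')\ge1-\eta$. In both cases $v'$ is tight. For each tight $b_i$ with $i\ge1$, \eqref{EquationTight} gives $x(a_i)\ge x(a_{i-1})-\eta$.

(c) If $b_7$ is tight, then $7\tau-28\eta\le\lambda(e_1)\le1$ by (b). If $e_1$ is tight, then $1-\eta\le\lambda(e_1)\le7\tau+28\eta$ by (a).
\end{proof}

The bounds in part (a) of the next lemma hold even if the copy chain stops before its end.

\begin{lemma}\label{LemmaBounds}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
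\item Each vertex of $A_6\cup\{p_1,p_2\}$ has value at most $0.145$, and $x(q)\le x(A_3)+\eta\le0.44$.
\item If $h$ is tight and $x(t_1)+x(t_2)\le0.9$, then $b_{13}$ is tight.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If a vertex of $A_6$ is positive, then $b_7$ is tight, and Lemma~\ref{LemmaChain} bounds its value by $0.1433+\delta\le0.145$. If $q$ is positive, compare it with $e_3$ by \eqref{EquationTight} to get $x(q)\le x(A_3)+\eta$.

Suppose that $p_k$ is positive. Then either $x(t_k)\ge1-\eta$, or $b_{13}$ is positive. In the latter case $b_0$ and $b_7$ are tight. So in both cases $x(t_1)+x(t_2)\ge1-\eta-0.1433$. Now $\lambda(h)\le1$ gives $x(p_k)\le0.145$.

(b) The assumptions force some $p_k$ to be positive, and hence tight. Since $x(t_k)\le0.9$, the vertex $b_{13}$ is positive.
\end{proof}

We next show that the guards alone cannot sustain a solution.

\begin{lemma}\label{LemmaOutput}
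At least one of $o_1,o_2,o_3$ is positive.
\end{lemma}
\begin{proof}
Suppose not. Then $\lambda(t_2)=0$, so $x(t_2)=0$. Every positive vertex has a positive out-neighbor, so the support of $x$ contains a directed cycle. Thus $t_1$ or $t_3$ is positive.

If $t_1$ is positive, then so is $e_1$. In this case $\tau\ge0.142$ by Lemma~\ref{LemmaChain}(c), and $\lambda(b_0)\le1$ gives $x(t_1)\le0.858$. Whether or not $t_1$ is positive, we therefore have $\tau>0$ and $x(t_1)\le0.858$.

Since $t_3$ is positive, $e_3$ is positive and tight. As $x(q)\le0.44$, the vertex $h$ is positive. By Lemma~\ref{LemmaBounds}(b), $b_{13}$ is tight. Then $b_0$ is tight and $\tau\le0.1433$, which forces $t_1$ to be positive. Consequently $\tau\ge0.142$, and $x(a_i)\ge\tau-\delta\ge0.14$ for all $i$.

Comparing the tight vertex $e_3$ with $q$ gives $x(q)\ge x(A_3)-\eta$. Hence
\[
\lambda(f)=x(q)+x(A_6)\ge9\cdot0.14-\eta>1,
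\]
which is a contradiction.
\end{proof}

\begin{lemma}\label{LemmaUnit}
The vertices $b_0$ and $h$ are tight, and $0.109\le\tau\le0.1433$. Moreover,
\[
|x(a_i)-\tau|\le\delta\quad(i\in[13]),\qquad
|x(z_j)+x(\bar z_j)-3\tau|\le4\delta\quad(j\in[m]).
\]
\end{lemma}
\begin{proof}
Call the vertices of $A_6\cup\{p_1,p_2,q\}$ and all the vertices $z_j,\bar z_j$ \emph{signals}. The out-neighbors of $z_j$ and of $\bar z_j$ are $s_{j-1}$ and at most two earlier signals. The out-neighbors of $o_k$ are $s_m$ and two signals.

Suppose that $s_0$ is not tight. Then $x(s_0)=0$ and $x(f)<1-\eta$. We claim that $z_j,\bar z_j,s_j$ have value zero for all $j\in[m]$. Indeed, by induction and Lemma~\ref{LemmaBounds}(a), the loads of $z_j$ and $\bar z_j$ are at most $0.88$. So both have value zero, and then $\lambda(s_j)=x(f)<1-\eta$. In the same way every $o_k$ has value zero, contrary to Lemma~\ref{LemmaOutput}. Hence $s_0$ is tight.

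We have $x(A_3)\le0.435$ and $x(A_6)\le0.87$. So the tightness of $s_0$ implies in turn that $f$, $q$ and $h$ are positive, and hence tight. Lemmas~\ref{LemmaChain}(a) and \ref{LemmaBounds}(a) give
\[
1-\eta\le\lambda(f)\le x(A_3)+\eta+x(A_6)\le9(\tau+\delta)+\eta,
\]
so $\tau\ge0.109$. Then $\lambda(b_0)\le1$ gives $x(t_1)+x(t_2)\le0.9$, and $b_{13}$ is tight by Lemma~\ref{LemmaBounds}(b). Lemma~\ref{LemmaChain} now yields the claims about $b_0$, $\tau$ and the vertices $a_i$.

Comparing the tight vertex $s_0$ with $s_j$, we get
\[
x(z_j)+x(\bar z_j)\le x(A_3)+\eta\le0.44\qquad(j\in[m]).
\]
Thus every signal has value at most $0.44$. Since some $o_k$ is tight, $s_m$ is positive. If $s_j$ is positive for some $j\ge1$, comparing it with $s_0$ gives
\[
x(z_j)+x(\bar z_j)\ge x(A_3)-\eta>0.
\]
Then $z_j$ or $\bar z_j$ is tight, so $s_{j-1}$ is positive. By downward induction, the last inequality holds for every $j\in[m]$. Finally, $|x(A_3)-3\tau|\le3\delta$.
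\end{proof}

By Lemma~\ref{LemmaUnit}, $x(z_j)$ and $x(\bar z_j)$ are not both zero. We give wire $j$ the value $1$ if $x(\bar z_j)=0$, the value $0$ if $x(z_j)=0$, and the value $\bot$ otherwise. Since $\lambda(z_j)-\lambda(\bar z_j)=x(L_j)-x(\bar L_j)$, rule \eqref{EquationTight} shows that
\begin{equation}\label{EquationCompare}
\text{wire $j$ has value }
\begin{cases}
1&\text{if }x(L_j)>x(\bar L_j)+\eta,\\
0&\text{if }x(\bar L_j)>x(L_j)+\eta.
\end{cases}
\end{equation}

\begin{lemma}\label{LemmaRun}
These values form a run of $K_\chi$.
\end{lemma}
\begin{proof}
If $U=0$, then $x(z_U)=0$. If $U=1$, then $x(z_U)\ge3\tau-4\delta$. In the sequence
\[
0<x(A_1)<x(A_2)<3\tau-4\delta,
\]
each gap is at least $\tau-6\delta>0.1$. Hence \eqref{EquationCompare} gives both rules for \textsc{Nor}, and it shows that \textsc{Split} copies a pure input. For any input $U$, we have $x(z_U)>x(A_1)+\eta$ or $x(z_U)<x(A_2)-\eta$. So $U^+=1$ or $U^-=0$.
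\end{proof}

\begin{lemma}\label{LemmaUndetermined}
In this run, $P_1=P_3=\bot$.
\end{lemma}
\begin{proof}
We first record five facts. Each follows from \eqref{EquationTight}, \eqref{EquationCompare} and Lemma~\ref{LemmaUnit}.
\begin{enumerate}[label=(\roman*)]
\item \emph{If $e_1$ is positive, then $Y=1$.} Here $\tau\ge0.142$ by Lemma~\ref{LemmaChain}(c), so $x(a_i)\ge0.14$ for all $i$. Thus $x(A_2)\ge0.28$, while $\lambda(f)\le1$ gives $x(q)\le0.16$.

\item \emph{If $e_3$ is positive, then $Y=0$.} Comparing $e_3$ with $q$ gives $x(q)\ge x(A_3)-\eta>x(A_2)+\eta$.

\item \emph{If $x(t_1)=0$, then $X=0$. If $x(t_2)=0$, then $X=1$.} Let $x(t_1)=0$. Since $b_0$ is tight, $\lambda(p_2)-\lambda(p_1)=x(t_2)>0.85$, so $x(p_1)=0$. Comparing the tight vertex $h$ with $b_0$ gives $x(p_2)\ge\tau-\eta>\eta$. The other case is symmetric.

\item \emph{If $P_3=0$, then $x(o_3)=0$. If $P_3=1$, then $x(o_1)=x(o_2)=0$.} In the first case,
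\[
\lambda(o_1)-\lambda(o_3)\ge(3\tau-4\delta)-(\tau+\delta)>\eta.
\]
In the second case, for $k\in[2]$,
\[
\lambda(o_3)-\lambda(o_k)\ge(3\tau-4\delta)+(\tau-\delta)-(3\tau+4\delta)=\tau-9\delta>\eta.
\]

\item \emph{If $P_1=0$, then $x(o_1)=0$. If $P_1=1$, then $x(o_2)=0$.} This holds because $\lambda(o_1)-\lambda(o_2)=x(z_{P_1})-x(\bar z_{P_1})$.
\end{enumerate}

Since $t_3$ is positive, $o_3$ or $e_3$ is positive. In the first case $P_3\ne0$ by (iv). In the second case $P_3=1$ by (ii) and Lemma~\ref{LemmaCircuit}(a). So $P_3\ne0$ in both cases. Lemma~\ref{LemmaCircuit}(a) now gives $Y\ne1$, and (i) gives $x(e_1)=0$.

It follows that, for $k\in[2]$, the vertex $t_k$ can be positive only if $o_k$ is. One of $t_1,t_2$ is positive, because $b_0$ is tight and $\tau\le0.1433$. So (iv) gives $P_3\ne1$, and therefore $P_3=\bot$.

If $P_1=0$, then $x(o_1)=0$ by (v). Hence $x(t_1)=0$, and $X=0$ by (iii). This contradicts Lemma~\ref{LemmaCircuit}(b). If $P_1=1$, then in the same way $x(t_2)=0$ and $X=1$, which again contradicts Lemma~\ref{LemmaCircuit}(b). Therefore $P_1=\bot$.
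\end{proof}

We can read the run, and hence the set $Q$, from the support of $x$. By Lemmas~\ref{LemmaCircuit}(c) and \ref{LemmaUndetermined}, the unit square containing $Q$ has all three colors. This completes the proof of Lemma~\ref{LemmaMain}.

\section{Proof of Theorem \ref{TheoremAlgorithm}}\label{SectionAlgorithm}

\subsection{Reduction to One Parameter}

Scale the payoffs to integers. Suppose that a vertex $v$ has no in-neighbor. We test by linear programming whether $v$ is a best response to some mixed strategy of the opponent. If it is, then $v$ and that strategy form an equilibrium, because the opponent is indifferent against $v$. If it is not, then the owner of $v$ has another strategy, and we delete $v$. Since $v$ is never a best response, every equilibrium of the smaller game is an equilibrium of the larger one.

After repeating this step, we may assume that every vertex has an in-neighbor. Let $N$ be the number of vertices and $W$ the largest weight, and put
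\[
\eta=\frac{1}{2\,(N+1)!\,W^{N+1}}.
\]
By trying all pairs, find two distinct vertices $t_1,t_2$ that together meet every directed cycle. Order the other vertices as $v_1,\dots,v_{N-2}$ so that the out-neighbors of $v_i$ lie in $\{t_1,t_2,v_1,\dots,v_{i-1}\}$.

For $\theta\in[0,1]$, we define vectors $x^0,\dots,x^{N-2}$ as follows. Take the vector with value $\theta$ at $t_1$, value $1-\theta$ at $t_2$, and zero elsewhere. Its largest load $\mu(\theta)$ lies in $[1/2,W]$. Divide the vector by $\mu(\theta)$ to obtain $x^0$. For $i\in[N-2]$, obtain $x^i$ from $x^{i-1}$ by raising the value of $v_i$ from zero to $\min\{\kappa_i,\rho_i\}$, where
\[
\kappa_i=\min_{(u,v_i)\in E}\frac{1-\lambda_{x^{i-1}}(u)}{w(u,v_i)},
\qquad
\rho_i=\max\Bigl\{0,\ \frac{\lambda_{x^{i-1}}(v_i)-(1-\eta)}{\eta}\Bigr\}.
\]
Write $x_\theta$ for the final vector, which is non-zero.

\begin{lemma}\label{LemmaSweep}
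Under $x_\theta$, every load is at most $1$, every $v_i$ with a positive value has load at least $1-\eta$, and at least one of $t_1,t_2$ has load exactly $1$.
\end{lemma}
\begin{proof}
Loads never decrease, and the choice of $\kappa_i$ keeps them at most $1$. In particular $0\le\kappa_i\le1$, as the weights are positive integers. The second claim follows from the definition of $\rho_i$.

For the third claim, we show by induction that some vertex outside $\{v_1,\dots,v_i\}$ has load $1$ under $x^i$. This holds for $i=0$ by the normalization. A vertex other than $v_i$ that works for $i-1$ also works for $i$. If $v_i$ has load $1$ under $x^{i-1}$, then $\rho_i=1$, so $v_i$ receives the value $\kappa_i$. An in-neighbor attaining the minimum in $\kappa_i$ then has load $1$. By the ordering, this in-neighbor lies outside $\{v_1,\dots,v_i\}$.
\end{proof}

\subsection{Bisection and Rounding}

Put $g(\theta)=\lambda_{x_\theta}(t_1)-\lambda_{x_\theta}(t_2)$. For rational $\theta$, we can compute $x_\theta$ exactly in polynomial time. Indeed, $1/\eta$ is an integer of polynomial length, and each step multiplies a common denominator of the entries by at most $W$.

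The function $\mu$ is $W$-Lipschitz, so each entry of $x^0$ is $6W$-Lipschitz in $\theta$. If the entries of $x^{i-1}$ are $L$-Lipschitz, then its loads are $NWL$-Lipschitz, and the entries of $x^i$ are $(NWL/\eta)$-Lipschitz. Hence $g$ is $\Lambda$-Lipschitz for $\Lambda=12(NW/\eta)^N$.

If $g(1)\ge0$, then $x_1$ is an $\eta$-solution by Lemma~\ref{LemmaSweep}, because $t_1$ has load $1$ and $t_2$ has value zero. Likewise, if $g(0)\le0$, then $x_0$ is an $\eta$-solution. Otherwise $g(0)>0>g(1)$. Then $\lceil\log_2(\Lambda/\eta)\rceil$ bisection steps, a polynomial number, give a point $\theta$ with $|g(\theta)|\le\eta$. Both $t_1$ and $t_2$ have load at least $1-\eta$ there, so $x_\theta$ is an $\eta$-solution.

Let $S$ be the support of the $\eta$-solution found. Solve the following linear program in $(y,\varepsilon)$:
\[
\begin{array}{ll}
\text{minimize}&\varepsilon\\
\text{subject to}&y\ge0,\quad\varepsilon\ge0,\quad y(v)=0\ \ (v\notin S),\\
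&\lambda_y(v)\le1\ \ (v\in V),\qquad\lambda_y(v)+\varepsilon\ge1\ \ (v\in S).
\end{array}
\]
Its optimal value is at most $\eta$ and is attained at an extreme point. By Cramer's rule, this value is a fraction with denominator at most $(N+1)!\,W^{N+1}$. It must therefore be zero. Since $S\ne\emptyset$, an optimal $y$ is non-zero, and so it is a $0$-solution. Lemma~\ref{LemmaSolution} turns it into an exact Nash equilibrium. This proves Theorem~\ref{TheoremAlgorithm}.

\section{Proof of Theorem \ref{TheoremUniform}}\label{SectionUniform}

The two supports certify a uniform equilibrium, so the problem belongs to $\NP$. It remains to prove hardness.

\subsection{Reduction from \PMSAT}

Let $\phi$ be an instance with variables $\xi_1,\dots,\xi_n$, numbered from left to right. By repeating a literal and doubling its vertical segment, we may assume that each clause has exactly three literal occurrences.

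Add two long horizontal segments $\rho^+$ and $\rho^-$, called \emph{roots}, above and below the whole drawing. From each clause, move vertically away from the axis until another clause or a root is met. Call that segment the \emph{parent} of the clause. We choose the horizontal positions of these moves to be distinct from one another and from those of the existing vertical segments.

We construct an unweighted bipartite digraph $H_\phi$. A \emph{link} from a column $c$ to a column $c'$ is a new row $r$ together with the arcs $(c,r)$ and $(r,c')$. We identify the link with $r$.

First, create the \emph{axis columns} $h^+,h^-,g_0,\dots,g_n$. Add two links from $h^+$ to $h^-$, and two links from $h^-$ to $g_0$.

Second, build a gadget for each variable $\xi_i$, as in Figure~\ref{FigureVariable}. Add one \emph{middle link} from $g_{i-1}$ to $g_i$. If $\xi_i$ has $k\ge0$ positive occurrences, create columns $d_0,\dots,d_{k-1}$ and put $d_k=g_i$. Add one link $\sigma_i^+$ from $g_{i-1}$ to $d_0$. For each $j\in[k]$, add two links from $d_{j-1}$ to $d_j$, and call one of them the \emph{port} of the $j$-th positive occurrence from the left. These columns and links form the \emph{positive chain} of $\xi_i$. Build a \emph{negative chain}, starting with a link $\sigma_i^-$, in the same way from the negative occurrences.

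Third, create a column for each clause and each root. Add an arc from each clause to each of its three ports. Add one link to each clause from its parent, one link from $h^+$ to $\rho^+$, and one link from $h^-$ to $\rho^-$. This completes $H_\phi$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,
 col/.style={draw,circle,inner sep=1pt,minimum size=7mm},
 row/.style={draw,rectangle,inner sep=2pt,minimum size=4mm}]
\node[col] (gl) at (0,0) {$g_{i-1}$};
\node[col] (gr) at (10,0) {$g_i$};
\node[row] (m) at (5,0) {};
\node[row] (sp) at (1,1.5) {$\sigma_i^+$};
\node[col] (d0) at (2.5,1.5) {$d_0$};
\node[row,fill=gray!40] (p1) at (4,2.1) {};
\node[row] (q1) at (4,0.9) {};
\node[col] (d1) at (5.5,1.5) {$d_1$};
\node[row,fill=gray!40] (p2) at (7.5,2.1) {};
\node[row] (q2) at (7.5,0.9) {};
\node[row] (sn) at (1,-1.5) {$\sigma_i^-$};
\node[col] (n0) at (5.5,-1.5) {};
\node[row] (q3) at (7.5,-0.9) {};
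\node[row,fill=gray!40] (p3) at (7.5,-2.1) {};
\foreach \s/\t in {gl/m,m/gr,gl/sp,sp/d0,d0/p1,d0/q1,p1/d1,q1/d1,d1/p2,d1/q2,p2/gr,q2/gr,gl/sn,sn/n0,n0/q3,n0/p3,q3/gr,p3/gr}
 \draw[->,thick] (\s) -- (\t);
\draw[->,dashed] (4,3) -- (p1);
\draw[->,dashed] (7.5,3) -- (p2);
\draw[->,dashed] (7.5,-3) -- (p3);
\end{tikzpicture}
\caption{The gadget of a variable with two positive occurrences and one negative occurrence. Circles are columns, squares are rows, and ports are shaded. Dashed arcs come from clauses. Every arc has weight one.}
\label{FigureVariable}
\end{figure}

Finally, we obtain $G_\phi$ from $H_\phi$ by adding rows $r_1,r_2,r_3$ and columns $c_1,c_2$. Put $c_3=g_n$, and add the arcs
\[
(c_i,r_j)\quad(i,j\in[3],\ i\ne j),\qquad(r_1,c_1),\qquad(r_2,c_2),\qquad(r_3,h^+).
\]
The construction takes polynomial time. In $G_\phi$, every row has exactly one out-neighbor, and every vertex has an in-neighbor.

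\subsection{Drawing with One Crossing}

\begin{lemma}\label{LemmaDrawing}
Deleting the arcs $(r_1,c_1)$ and $(r_2,c_2)$ makes $G_\phi$ acyclic. Moreover, $G_\phi$ can be drawn in the plane with at most one crossing.
\end{lemma}
\begin{proof}
Order the columns of $H_\phi$ as follows: $h^+$, $h^-$, the roots, the clauses by decreasing distance from the axis, and the columns of the variable gadgets from left to right. Every directed path of length two between columns goes forward in this order, so $H_\phi$ is acyclic. After the two deletions, $r_1,r_2$ are sinks, $c_1,c_2$ are sources, and $r_3$ is entered only from these sources. Thus no cycle remains.

To draw $H_\phi$, replace each variable segment by a thin copy of its gadget. Put the positive chain above the axis and the negative chain below it, with the ports on the outside as in Figure~\ref{FigureVariable}. The arcs into the ports follow the given vertical segments. The links from parents follow the vertical moves that defined them. Place $h^+$ and $h^-$ on the axis to the left of all clauses and variables, extend the roots to the left, and join $h^\pm$ vertically to $\rho^\pm$. Contracting each clause and root segment to a point gives a plane drawing. The axis is unused to the left of $h^+$ and to the right of $g_n$, so both vertices lie on the outer face.

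The underlying graph of $G_\phi$ arises from $K_{3,3}$, with parts $\{r_1,r_2,r_3\}$ and $\{c_1,c_2,c_3\}$, by replacing the edge $r_3c_3$ with the edge $r_3h^+$ followed by $H_\phi$. Draw $K_{3,3}$ with a single crossing that does not involve $r_3c_3$, and insert $H_\phi$ in a thin strip along that edge.
\end{proof}

\subsection{Uniform Equilibria of $G_\phi$}

Let $S$ be a set of vertices containing a row and a column. The uniform profile on $S$ is a Nash equilibrium if and only if each vertex of $S$ has as many out-neighbors in $S$ as any vertex on its side. This is the undominated out-regular subgraph condition of \cite{IK22} for unit weights.

\begin{lemma}\label{LemmaSAT}
The formula $\phi$ is satisfiable if and only if the win-lose game with digraph $G_\phi$ has a uniform Nash equilibrium.
\end{lemma}
\begin{proof}
Fix a satisfying assignment. Let $S$ consist of
\begin{itemize}
\item the vertices $r_1,r_2,r_3,c_1,c_2$ and all axis columns,
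\item the two links from $h^+$ to $h^-$ and the two links from $h^-$ to $g_0$, and
\item for each variable, its middle link and the whole chain of its \emph{false} literal.
\end{itemize}
Each row of $S$ has its unique out-neighbor in $S$, and each column of $S$ has exactly two out-neighbors in $S$. Among the other columns, only clauses have out-neighbors in $S$. These are the ports of false occurrences, so each clause has at most two. Hence the uniform profile on $S$ is an equilibrium.

Conversely, let $S$ be the union of the supports of a uniform equilibrium. Let $\beta$ be the largest number of out-neighbors that a column has in $S$. Since every vertex has an in-neighbor, both best-response payoffs are positive. So each vertex of $S$ has an out-neighbor in $S$. In particular, $S$ contains the unique out-neighbor of each of its rows, and it contains a directed cycle.

By Lemma~\ref{LemmaDrawing}, this cycle uses an arc $(r_i,c_i)$ with $i\in[2]$. It continues to some $r_j$ with $j\ne i$. The column $c_k$ with $k\notin\{i,j\}$ has arcs to both $r_i$ and $r_j$, so $\beta\ge2$. As $c_i\in S$ has only two out-neighbors, $\beta=2$ and both of them lie in $S$. Thus $r_3\in S$, and hence $h^+\in S$.

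The column $h^+$ has three outgoing links, exactly two of which lie in $S$. At least one of those two leads to $h^-$, so $h^-\in S$. In the same way $g_0\in S$. Suppose that $g_{i-1}\in S$ for some $i\in[n]$. Two of its three outgoing links lie in $S$, so $\sigma_i^+\in S$ or $\sigma_i^-\in S$. Every internal column of a chain has exactly two out-neighbors. Therefore, if the first link of a chain lies in $S$, then so does the whole chain, including its ports and $g_i$. By induction, $S$ contains at least one whole chain of every variable.

For each variable, choose such a chain and declare its literal false. The port of every false occurrence then lies in $S$. A clause with three false occurrences would have three out-neighbors in $S$, contrary to $\beta=2$. Hence the assignment satisfies $\phi$.
\end{proof}

Lemmas~\ref{LemmaDrawing} and \ref{LemmaSAT} together prove Theorem~\ref{TheoremUniform}.

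\begin{thebibliography}{DFHM22}

\bibitem[AGMS11]{AGMS11} Bharat Adsul, Jugal Garg, Ruta Mehta, and Milind Sohoni. Rank-1 bimatrix games: a homeomorphism and a polynomial time algorithm. In \emph{STOC}, 2011, pp.~195--204.

\bibitem[AKV05]{AKV05} Timothy G. Abbott, Daniel M. Kane, and Paul Valiant. On the complexity of two-player win-lose games. In \emph{FOCS}, 2005, pp.~113--122.

\bibitem[AOV07]{AOV07} Louigi Addario-Berry, Neil Olver, and Adrian Vetta. A polynomial time algorithm for finding Nash equilibria in planar win-lose games. \emph{Journal of Graph Algorithms and Applications} 11.1 (2007), pp.~309--319.

\bibitem[BFGS26]{BFGS26} Eleni Batziou, John Fearnley, Abheek Ghosh, and Rahul Savani. The complexity of sparse win-lose bimatrix games. arXiv:2602.18380, 2026.

\bibitem[BIL08]{BIL08} Vincenzo Bonifaci, Ugo Di Iorio, and Luigi Laura. The complexity of uniform Nash equilibria and related regular subgraph problems. \emph{Theoretical Computer Science} 401 (2008), pp.~144--152.

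\bibitem[BK12]{BK12} Mark de Berg and Amirali Khosravi. Optimal binary space partitions for segments in the plane. \emph{International Journal of Computational Geometry and Applications} 22.3 (2012).

\bibitem[CD09]{CD09} Xi Chen and Xiaotie Deng. On the complexity of 2D discrete fixed point problem. \emph{Theoretical Computer Science} 410.44 (2009).

\bibitem[CDT09]{CDT09} Xi Chen, Xiaotie Deng, and Shang-Hua Teng. Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM} 56.3 (2009).

\bibitem[CLR06]{CLR06} Bruno Codenotti, Mauro Leoncini, and Giovanni Resta. Efficient computation of Nash equilibria for very sparse win-lose bimatrix games. In \emph{ESA}, 2006, pp.~232--243.

\bibitem[CS05]{CS05} Bruno Codenotti and Daniel \v{S}tefankovi\v{c}. On the computational complexity of Nash equilibria for $(0,1)$ bimatrix games. \emph{Information Processing Letters} 94.3 (2005), pp.~145--150.

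\bibitem[CTV07]{CTV07} Xi Chen, Shang-Hua Teng, and Paul Valiant. The approximation complexity of win-lose games. In \emph{SODA}, 2007, pp.~159--168.

\bibitem[DFHM22]{DFHM22} Argyrios Deligkas, John Fearnley, Alexandros Hollender, and Themistoklis Melissourgos. Pure-Circuit: strong inapproximability for PPAD. In \emph{FOCS}, 2022. arXiv:2209.15149.

\bibitem[DGP09]{DGP09} Constantinos Daskalakis, Paul W. Goldberg, and Christos H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM Journal on Computing} 39.1 (2009), pp.~195--259.

\bibitem[DK10]{DK10} Samir Datta and Nagarajan Krishnamurthy. Some tractable win-lose games. arXiv:1010.5951, 2010.

\bibitem[FFL18]{FFL18} Stephan Friedrichs, Matthias F\"ugger, and Christoph Lenzen. Metastability-containing circuits. \emph{IEEE Transactions on Computers} 67.8 (2018).

\bibitem[IK22]{IK22} Takashi Ishizuka and Naoyuki Kamiyama. NP-hardness of computing uniform Nash equilibria on planar bimatrix games. arXiv:2205.03117, 2022.

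\bibitem[KT10]{KT10} Ravi Kannan and Thorsten Theobald. Games of fixed rank: a hierarchy of bimatrix games. \emph{Economic Theory} 42.1 (2010).

\bibitem[Meh14]{Meh14} Ruta Mehta. Constant rank bimatrix games are PPAD-hard. In \emph{STOC}, 2014. arXiv:1402.3350.

\bibitem[Pap94]{Pap94} Christos H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. \emph{Journal of Computer and System Sciences} 48.3 (1994), pp.~498--532.

\end{thebibliography}
\end{document}
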